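# A Lower Bound for Finding an Integral Blocking Flow in a Distributed Acyclic Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

The atomic method of Goldberg and Tarjan finds a blocking flow in an acyclic network of depth $h$ and out-degree at most $\Delta$ in $O(\Delta^h)$ message-passing rounds. We study how far this bound can be improved in the LOCAL model, with a processor at each of the $n$ vertices other than the source and the sink. If in-degrees are unrestricted, finding an *integral* blocking flow takes at least $\Delta^h-1$ rounds on sufficiently large networks, so the method is optimal within a constant factor. If in-degrees are also at most $\Delta$, the lower bound is $\Delta^{\lceil h/2\rceil}-1$, and we nearly match it with an $O(h^2\Delta^{\lceil h/2\rceil}\log\Delta+h\log^*n)$-round algorithm. The lower bounds hold for randomized algorithms and zero-one capacities. Integrality is essential to them: if all nonzero capacities lie in $[1,U]$, an exact real-valued blocking flow can be found in $\mathrm{poly}(h,\log\Delta,\log U)+O(h\log^*n)$ rounds.

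## 1 Terminology

A *network* is an acyclic directed graph without multiple arcs, with a source $s$, a sink $t$, and a real capacity $u(e)\ge0$ on each arc $e$. The $n$ vertices other than $s$ and $t$ are *inner*. No arc enters $s$, leaves $t$, or joins $s$ to $t$. A *flow* $f$ satisfies $0\le f\le u$ and is conserved at the inner vertices. It is *integral* if its values are integers.

We write $u_f(e)=u(e)-f(e)$, and $u_f(Q)$ for the minimum of $u_f$ over a path $Q$. An arc or path is *residual* if this value is positive and *saturated* otherwise. A flow is *blocking* if all $s$-$t$ paths are saturated. To *augment* along an $s$-$t$ path $Q$ is to add $u_f(Q)$ to the flow on each of its arcs.

A network has *type* $(h,\alpha,\beta)$ if every path of inner vertices has at most $h$ arcs, and every inner vertex has out-degree at most $\alpha$ and in-degree at most $\beta$. We call $h$ the *depth*, and assume that $h\ge1$ and $\alpha,\beta\ge2$. Define

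$$\Delta=\max\{\alpha,\beta\},\qquad P=\Delta^h,\qquad D=\min_{0\le i\le h}\ \max\{\alpha^i,\beta^{h-i}\},$$

where $i$ ranges over integers. Then $2^{\lceil h/2\rceil}\le D\le\alpha^h\le P$. If $\alpha=\beta$ then $D=\Delta^{\lceil h/2\rceil}$, and if $\beta\ge\alpha^h$ then $D=\alpha^h$. Logarithms are binary.

We work in the LOCAL model [13]. Each inner vertex is a processor with a distinct $O(\log n)$-bit identifier. It knows $n$, the type, and its incident arcs with their capacities, and it must output the flow on those arcs. In one synchronous *round*, adjacent processors exchange messages of any length. Local computation is free. A randomized algorithm may fail with probability $1/n$.

The source and the sink are not processors. Their arcs represent supplies and demands at the inner vertices. (A source that could receive unbounded messages would solve the problem alone in $O(h)$ rounds.)

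## 2 Perspective

Goldberg and Tarjan [10] introduced the atomic method to obtain a parallel blocking flow algorithm for acyclic networks; Vishkin [15] later achieved the same time bound with fewer processors. Goldberg and Tarjan also gave a distributed implementation, and observed that the application to minimum-cost circulations has many capacitated sources. They considered their distributed bounds theoretically weak, since gathering the network at one vertex does as well.

The method is, however, local. Each atom of flow performs a depth-first search, entering each vertex at most once by a forward move and retreating from it at most once [10, proof of Lemma 3.2]. An atom can reach fewer than $2\alpha^h$ inner vertices, and every active atom moves in every pulse. The method therefore takes $O(\alpha^h)$ rounds, however large the network is. Goldberg and Tarjan suggested combining atoms and treating returned flow as interchangeable. We ask whether these ideas, or any others, can avoid the exhaustive search.

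The closest earlier lower bounds concern $h=1$, where the integral problem includes bipartite maximal matching. Balliu et al. [3] proved that this takes $\Omega(\Delta)$ rounds on large graphs. Brandt and Olivetti [6] sharpened the bound, and Balliu, Boudier, Brandt, and Olivetti [2] extended it to processors that know the communication graph in advance. For real values, Göös, Hirvonen, and Suomela [11] proved an $\Omega(\Delta)$ bound for maximal fractional matching; it concerns general graphs and running times independent of $n$.

For arbitrary depth and polynomially bounded capacities, Haeupler, Hershkowitz, and Saranurak [12] find integral blocking flows with short messages. Their round bounds are polynomial in $h$, with a factor polylogarithmic in $n$ for the randomized algorithm and $2^{O(\sqrt{\log n})}$ for the deterministic one. We know of no earlier bound showing that an exponential dependence on $h$ is the price of removing such factors.

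Our results are as follows. Both algorithms are deterministic.

| Flow | Assumptions | Rounds | Section |
|---|---|---|---|
| integral | zero-one capacities, $n$ large in terms of $D$ | at least $D-1$ | 3 |
| integral if the capacities are | arbitrary capacities | $O(D\log^4D+h\log^*n)$ | 4 |
| real-valued | nonzero capacities in $[1,U]$, $U$ known | $O(h^6\log^3\Delta+h^3\log\Delta\log U+h\log^*n)$ | 5 |

Thus the atomic method is optimal for integral flows in terms of depth and out-degree. When both degrees are bounded by $\Delta$, the exponent in its running time can be halved, rounding up, and reduced no further. The lower bound covers every algorithm that forms flow values from capacities by addition and subtraction. An algorithm that may also divide can be exponentially faster.

## 3 The Lower Bound

In this section we embed a bipartite graph of degree $D$ in a network of type $(h,\alpha,\beta)$. The embedding is elementary, and combining it with the matching bounds of [2, 3] would give $\Omega(D)$. We give instead a short direct proof of the bound $D-1$. It uses round elimination [5], with a relaxation modeled on those of [3, 6], on a fixed graph as in [2].

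Let $H$ be a $D$-regular bipartite graph with sides $X$ and $Y$, and let $B_j(v)$ be the set of vertices within distance $j$ of $v$. An *input* is a set $Z$ of vertices, said to be *present*. A *labeling* specifies three things for each edge $\{x,y\}$: whether $x$ *offers* to $y$, whether $y$ offers to $x$, and which end is the *head*. Given *tolerances* $k_X$ and $k_Y$, a labeling is *valid* for $Z$ if it has two properties:

1. A present vertex makes at most one offer, and an absent vertex makes none.
2. A present vertex that receives no offer is the head of at most $k$ edges, where $k$ is the tolerance of its side.

A *scheme of radius $j$ centered on $X$* assigns a valid labeling to every input $Z$, in such a way that the label of each edge $\{x,y\}$ with $x\in X$ depends only on $Z\cap B_j(x)$. Schemes centered on $Y$ are defined symmetrically.

The key fact is that one unit of tolerance pays for one unit of radius.

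**Lemma 3.1** Let $j\ge1$, and let the girth of $H$ exceed $2j+2$. If there is a scheme of radius $j$ centered on $X$ with tolerances $k_X,k_Y$, then there is a scheme of radius $j-1$ centered on $Y$ with tolerances $k_X+1,k_Y$.

*Proof:* Fix an input $Z$. For $y\in Y$, a *completion at $y$* is an input that agrees with $Z$ on $B_{j-1}(y)$. In particular, $Z$ is a completion at every $y$.

The sets $B_j(x)\setminus B_{j-1}(y)$, for the neighbors $x$ of $y$, are pairwise disjoint. Otherwise two neighbors of $y$ would be joined by a walk of length at most $2j$ avoiding $y$, giving a cycle of length at most $2j+2$. Hence completions can be *combined*: if we choose one completion for each edge at $y$, some single completion gives each of these edges the label it has under its chosen completion.

Define the new label of $\{x,y\}$ from the old labels under the completions at $y$:

- Vertex $y$ offers to $x$ if it does so under some completion.
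- Vertex $x$ offers to $y$ if it does so under every completion.
- If $y$ now receives an offer, it is the head of all its edges. Otherwise, $y$ is the head of $\{x,y\}$ exactly when there is a completion under which $y$ is its head and $x$ does not offer to $y$.

These labels depend only on $Z\cap B_{j-1}(y)$. We check that they are valid.

Consider $y\in Y$. It is present under all its completions or under none. Two new offers by $y$ would combine into a completion under which $y$ makes two old offers, so property 1 holds. Suppose $y$ is present and receives no new offer. For each neighbor $x$, choose a completion under which $x$ does not offer to $y$. If $y$ is the new head of $\{x,y\}$, choose it so that $y$ is also the old head. Under the combined completion $y$ receives no old offer, so it is the old head of at most $k_Y$ edges. These include all edges of which it is the new head.

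Now consider $x\in X$, and compare the new labeling with the old labeling for $Z$ itself. Every new offer by $x$ is an old one, so property 1 holds. Every old offer to $x$ is a new one. Thus, if $x$ is present and receives no new offer, it is the old head of at most $k_X$ edges. If an edge $\{x,y\}$ has old head $y$ and new head $x$, then $x$ made an old offer to $y$; otherwise the completion $Z$ would make $y$ the new head. There is at most one such edge. ∎

**Lemma 3.2** Every scheme of radius zero has $k_X+k_Y\ge D-1$.

*Proof:* By symmetry, assume that the scheme is centered on $X$. The label of $\{x,y\}$ does not depend on whether $y$ is present, so no vertex of $Y$ ever makes an offer.

Let all vertices be present. At most $k_X|X|$ edges have their heads in $X$, and at most $|X|$ edges carry an offer. To count the remaining edges, fix $y\in Y$ and remove from the input the vertices that offer to $y$. Now $y$ receives no offer, and its edges that carried no offer keep their labels. At most $k_Y$ of them therefore have head $y$. Since $|X|=|Y|$, we obtain $D|X|\le(k_X+1+k_Y)|X|$. ∎

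We now construct the network. Fix an integer $T\ge0$. Erdős and Sachs [8] proved that, for $D\ge2$ and $g\ge3$, there is a $D$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(D-1)^i\le4D^{g-2}$ vertices. Take $g=2T+3$ and let $H$ be the bipartite double cover of this graph. Then $H$ has girth at least $2T+3$ and at most $4D^{2T+1}$ vertices on each side.

Let $a$ and $b$ be the least nonnegative integers with $\alpha^{a+1}\ge D$ and $\beta^{b+1}\ge D$. Then $\alpha^a<D$, $\beta^b<D$, and $a<h$. Moreover $a+b<h$, since otherwise $\max\{\alpha^a,\beta^{h-a}\}<D$, contrary to the definition of $D$.

Replace each $x\in X$ by a complete $\alpha$-ary tree of height $a$, directed away from its root, with an arc from $s$ to the root. Replace each $y\in Y$ by a complete $\beta$-ary tree of height $b$, directed toward its root, with an arc from the root to $t$. For each edge $\{x,y\}$, add an arc, called a *link*, from a leaf of the tree of $x$ to a leaf of the tree of $y$. By the choice of $a$ and $b$, we can do this so that at most $\alpha$ links leave any leaf and at most $\beta$ enter any leaf.

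The resulting graph $G_T$ has type $(h,\alpha,\beta)$. Each tree has fewer than $2D$ vertices, so $G_T$ has fewer than $16D^{2T+2}\le D^{2T+6}$ inner vertices. Given an input $Z$, we give capacity zero to the source or sink arc of each absent vertex, and capacity one to every other arc.

**Theorem 3.3** If a deterministic $T$-round algorithm finds an integral blocking flow in $G_T$ for every input $Z$, then $T\ge D-1$. This holds even if every processor knows $G_T$ and all identifiers in advance.

*Proof:* The links carrying flow correspond to a matching of present vertices in $H$. No two present unmatched vertices are adjacent: their trees would carry no flow, and the $s$-$t$ path through their link would be residual.

Let matched vertices offer to their mates. Let the head of $\{x,y\}$ be $x$ if $x$ is absent or matched, and $y$ otherwise. A present unmatched vertex is then the head of no edge, so the labeling is valid with both tolerances zero.

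The label of $\{x,y\}$ is determined by the presence of $x$ and the outputs in the tree of $x$. A message crosses at most one link per round, so these depend only on $Z\cap B_T(x)$. We thus have a scheme of radius $T$. Apply Lemma 3.1 $T$ times, exchanging the roles of the sides each time. This yields a scheme of radius zero with $k_X+k_Y=T$, and Lemma 3.2 gives $T\ge D-1$. ∎

**Corollary 3.4** Suppose a $T$-round algorithm finds an integral blocking flow in every network of type $(h,\alpha,\beta)$ with $n$ inner vertices and zero-one capacities. If it is deterministic, then

$$T\ge\min\{D-1,\ \tfrac12\log_Dn-3\}.$$

If it is randomized, the same holds with $\log n$ in place of $n$.

*Proof:* If $T<\frac12\log_Dn-3$, then $D^{2T+6}<n$. Pad $G_T$ with isolated vertices and apply Theorem 3.3.

For a randomized algorithm we fix the random bits, as in [7]. If $D^{2T+6}<\log n$, the padded graph has fewer than $n$ inputs $Z$. The algorithm fails on each with probability at most $1/n$, so some choice of all the random bits succeeds on every input. Theorem 3.3 applies to the resulting deterministic algorithm. ∎

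## 4 A Nearly Matching Algorithm

In this section we show that no construction can give a much larger bound. The idea is to coordinate each path from its middle, where it has few competitors.

Both here and in Section 5 we first make the network layered. Let $L(v)$ be the number of arcs on a longest path of inner vertices ending at $v$, with $L(s)=-1$ and $L(t)=h+1$. Subdivide each arc $(v,w)$ into $L(w)-L(v)$ arcs of the same capacity, and let an inner end of the arc simulate the new vertices. Delete the arcs of capacity zero, and then everything that lies on no $s$-$t$ path. This takes $O(h)$ rounds and preserves the type, and a blocking flow in the result gives one in the original network. The inner vertices now form layers $0,\ldots,h$. Each inner vertex, and hence each arc, lies on at most $P$ $s$-$t$ paths.

We shall use Linial's theorem [13] that a graph of maximum degree $k$ can be properly colored with $O(k^2)$ colors in $O(\log^*n)$ rounds.

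Let $i$ attain the minimum in the definition of $D$. If $i=h$, the atomic method takes $O(D)$ rounds. If $i=0$, it does so on the reversed network. Assume therefore that $0<i<h$, which implies $\Delta\le D$.

Call the vertices of layer $i$ *hubs*. Let $Q$ be an $s$-$t$ path through a hub $v$. A *rival* of $Q$ is a hub other than $v$ that is reachable from the first inner vertex of $Q$, or that can reach the last inner vertex of $Q$.

**Lemma 4.1** Every $s$-$t$ path has at most $2D$ rivals. If two $s$-$t$ paths with different hubs share an inner vertex, the hub of each is a rival of the other.

*Proof:* The number of rivals is at most $\alpha^i+\beta^{h-i}\le2D$. If the shared vertex precedes layer $i$, the first inner vertex of either path reaches both hubs. If it follows layer $i$, both hubs reach the last inner vertex of either path. ∎

Join two hubs if they have a common ancestor in layer $0$ or a common descendant in layer $h$. This graph has degree at most $2DP\le2P^2$, and joined hubs are within distance $2h$. We color it with $K=O(P^4)$ colors, $K\ge2$, in $O(h\log^*n)$ rounds.

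Let $d=\lceil\log_DK\rceil$, and let $p$ be a prime with $8dD\le p\le16dD$. Since $p^d\ge K$, we can assign to the colors distinct monic polynomials of degree $d$ over the integers modulo $p$. Let $g_v$ be the polynomial of the color of hub $v$.

The algorithm starts from the zero flow and runs $\lfloor\log P\rfloor+1$ *phases*. A phase has three steps.

*Step 1 (list paths).* Each hub lists the residual $s$-$t$ paths through it and becomes *uncommitted*.

*Step 2 (choose paths).* For $z=0,\ldots,p-1$, hold the following trial. Each uncommitted hub $v$ shows the value $g_v(z)$, and each committed hub shows the value to which it committed. A listed path of an uncommitted hub $v$ is *spoiled* if one of its rivals shows the same value as $v$. If at most half of its listed paths are spoiled, $v$ commits to $g_v(z)$ and *chooses* the unspoiled ones.

*Step 3 (augment).* For $c=0,\ldots,p-1$, every hub committed to $c$ augments along its chosen paths, one after another.

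**Lemma 4.2** In each phase every hub commits. Paths chosen by different hubs committed to the same value share no arc.

*Proof:* Suppose $v$ never commits, and let $w$ be a rival of one of its listed paths. While $w$ is uncommitted, it shows the same value as $v$ in fewer than $d$ trials, because $g_v-g_w$ is nonzero and has degree less than $d$. After $w$ commits to $c$, it does so in at most $d$ trials, because $g_v-c$ has degree $d$. By Lemma 4.1, each listed path of $v$ is spoiled in fewer than $4dD\le p/2$ trials. Hence in some trial at most half of these paths are spoiled, a contradiction.

Now let $v$ and $w$ commit to the same value, with $w$ committing no later than $v$. Both show this value in the trial in which $v$ commits. So $w$ is not a rival of any path chosen by $v$. By Lemma 4.1, these paths share no inner vertex, and hence no arc, with any path through $w$. ∎

**Theorem 4.3** A blocking flow in a network of type $(h,\alpha,\beta)$ can be found deterministically in $O(D\log^4D+h\log^*n)$ rounds, and in $O(hD\log D+h\log^*n)$ rounds if $\alpha=\beta$. The flow is integral if the capacities are.

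*Proof:* By Lemma 4.2, simultaneous augmentations by different hubs do not interfere. They preserve integrality. Flow never decreases, and each phase saturates at least half of the residual paths through each hub. The final flow is therefore blocking.

Step 1, each trial in Step 2, and each iteration of Step 3 take $O(h)$ rounds, since a hub can gather the relevant data, compute, and report the result. The total is $O(hdD\log P+h\log^*n)$. Since $\Delta\le D$, we have $\log P\le h\log D$ and $d=O(h)$. Also $h\le2\log D$, which gives the first bound. If $\alpha=\beta$, then $P\le D^2$ and $d=O(1)$, which gives the second. ∎

## 5 Real-Valued Flows

In this section we show that the lower bound fails without integrality, for networks of every depth. We assume that all nonzero capacities lie in $[1,U]$, where $U$ is known, and that the network has been prepared as in Section 4.

The algorithm first finds a flow that uses every arc and is very nearly blocking. It then shifts small amounts of flow between different routes to the same vertex, until one route to each vertex suffices. The surviving routes form a tree, in which the flow is easy to complete. Routes are eliminated one bit at a time, an idea borrowed from the ruling set algorithm of Awerbuch et al. [1].

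We begin by naming the routes. Join two vertices of layer $0$ if they have a common inner descendant, and hence one in layer $h$. This graph has degree at most $P^2$, so we can color it with $O(P^4)$ colors in $O(h\log^*n)$ rounds. Label each arc $(s,v)$ with the color of $v$, written with a fixed number of bits. Give the arcs leaving each inner vertex distinct labels of $\lceil\log\Delta\rceil$ bits.

The *code* of a path from $s$ to an inner vertex is the concatenation of its labels. Its length is at most some $\ell=O(\log P)$. Two different paths from $s$ to the same inner vertex have different codes, and the first differing bit lies in the labels of their first differing arcs. Set

$$J=h\ell,\qquad M=8P^2,\qquad \tau_j=M^{-j-1},\qquad \epsilon=M^{-2J-2}.$$

**Lemma 5.1** In $O(h^2\log P\log(U/\epsilon))$ rounds one can find a flow $f$ such that $f(e)\ge1/P$ for every arc $e$ and $u_f(Q)\le\epsilon$ for every $s$-$t$ path $Q$.

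*Proof:* First send $1/P$ along every $s$-$t$ path. This is feasible because all capacities are at least one. Then repeat the following standard doubling procedure (see, e.g., [9]).

Give each $s$-$t$ path $Q$ the weight $u_f(Q)/P$. The *load* of an arc $e$, the total weight of the paths through it, is at most $u_f(e)$. Then, $\lceil\log P\rceil$ times, simultaneously double the weights of all paths on which every arc $e$ has load at most $u_f(e)/2$. This preserves the bound on the loads. Finally, add the loads to $f$.

Every path that was residual has an arc whose residual capacity is at least halved. This is clear if the path missed a doubling. If it missed none, its weight reached $u_f(Q)$, and it is now saturated. A path has $h+2$ arcs, so $(h+2)\lceil\log(U/\epsilon)\rceil$ repetitions suffice. Each takes $O(h\log P)$ rounds. ∎

Starting from this flow, we grow a tree $F$ rooted at $s$. Initially $F$ consists of the arcs leaving $s$. *Stage* $i$, for $i=1,\ldots,h$, extends $F$ to layer $i$. Its *candidates* are the paths that follow $F$ from $s$ to layer $i-1$ and then take one more arc. At most $P$ candidates contain any given arc, and all of them coincide up to that arc.

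The stage holds one *contest* for each bit position $k$ of the candidates' codes, from the last position to the first. Before the contest for position $k$, any two surviving candidates with the same end vertex differ within their first $k$ bits. Two such candidates form a *pair* if they agree in their first $k-1$ bits. Thus each candidate is in at most one pair. The contest drops one member of each pair, which maintains the invariant. At the end of the stage exactly one candidate survives for each vertex of layer $i$, and its last arc joins $F$.

Removing the common initial part of a pair leaves two *branches* $Q_0$ and $Q_1$, indexed by bit $k$ of their candidates. Consider all pairs of one contest together. Their common initial parts consist of the arcs preceding the label that contains bit $k$. Any later arc determines bit $k$ of every candidate containing it. Hence the arcs on common initial parts, the arcs on 0-branches, and the arcs on 1-branches form three disjoint sets.

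To *shift onto* $Q_c$ is to add the amount $u_f(Q_c)$ to the flow along $Q_c$ and subtract the same amount along $Q_{1-c}$. This preserves conservation and saturates $Q_c$.

Number the contests of all stages consecutively from $1$. There are at most $J$. Contest $j$ has four steps.

*Step 1 (record).* Each pair records $\lambda=u_f(Q_0)$.

*Step 2 (shift onto 1-branches).* While some pair has $0<u_f(Q_1)\le\min\{\lambda,\tau_j\}$, shift onto its branch $Q_1$.

*Step 3 (classify).* Call a pair *closed* if $u_f(Q_1)=0$, *wide* if $u_f(Q_1)>\tau_j$, and *narrow* otherwise. A narrow pair has $\lambda<u_f(Q_1)\le\tau_j$.

*Step 4 (shift onto 0-branches and drop).* For each narrow pair in turn, shift onto $Q_0$. From each closed pair drop the candidate containing $Q_1$. From every other pair drop the candidate containing $Q_0$.

After stage $h$, the algorithm augments in turn along each $s$-$t$ path that consists of a path in $F$ and an arc into $t$.

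**Lemma 5.2** Contest $j$ changes the flow on any arc by a total of at most $\tau_{j-1}/4$. The residual capacity of an arc after the contest is at most $M$ times its value before.

*Proof:* Let $e$ be an arc on a 0-branch, with residual capacity $\rho$ at the start. Every pair whose 0-branch contains $e$ has $\lambda\le\rho$. Step 2 only increases the flow on 1-branches, so it shifts each pair at most once. It therefore raises $u_f(e)$ to at most $(P+1)\rho\le2P\rho$. Step 4 can only lower $u_f(e)$.

In particular, every pair has $u_f(Q_0)\le2P\lambda$ throughout Step 4. A shift in that step thus moves at most $2P$ times the value that $u_f(Q_1)$ had in Step 3.

Now let $e$ be an arc on a 1-branch, with residual capacity $\rho$ at the start. In Step 3 we have $u_f(e)\le\rho$. Step 4 raises $u_f(e)$ at most $P$ times, each time by at most $2P\rho$. Since $2P^2+1\le M$, the second assertion follows.

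A pair shifted in Step 2 is closed, so no pair is shifted twice in the contest. Every shift moves at most $2P\tau_j$. The total change on an arc is at most $2P^2\tau_j=\tau_{j-1}/4$. ∎

**Lemma 5.3** The algorithm ends with a blocking flow.

*Proof:* No shift or augmentation exceeds a capacity. By Lemma 5.2, for every $j\ge0$ the contests numbered above $j$ change the flow on an arc by at most $(\tau_j+\tau_{j+1}+\cdots)/4\le\tau_j/2$. Since $\tau_0/2<1/P$, no flow value becomes negative.

After the last contest, every $s$-$t$ path $Q$ has $u_f(Q)\le\epsilon M^J$. The final augmentations therefore add at most $P\epsilon M^J\le\tau_J/2$ to any arc. The branch $Q_1$ of a wide pair in contest $j$ has $u_f(Q_1)>\tau_j$ when that contest ends. Its arcs subsequently lose at most $\tau_j/2+\tau_J/2\le\tau_j$ of residual capacity, so it is residual at termination.

The candidate dropped from a narrow pair is saturated when its contest ends. So is the candidate dropped from a closed pair, because Step 4 decreases flow only on arcs that were residual in Step 3. By Lemma 5.2, such candidates are still saturated at termination.

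From now on, consider the final flow. If a dropped candidate is residual, its pair must have been wide. Then its partner, which consists of their common initial part and $Q_1$, is residual too. Following partners through the stage, we see that if any candidate ending at $v$ is residual, so is the path to $v$ in $F$.

We claim that if any path from $s$ to an inner vertex $v$ is residual, so is the path to $v$ in $F$. This is trivial in layer $0$. In a later layer, let $(w,v)$ be the last arc of a residual path. By induction the path to $w$ in $F$ is residual. Together with $(w,v)$ it forms a residual candidate, which proves the claim.

A residual $s$-$t$ path would thus give one consisting of a path in $F$ and an arc into $t$. The final augmentations saturated all such paths. ∎

**Theorem 5.4** If all nonzero capacities lie in $[1,U]$, with $U$ known, a real-valued blocking flow can be found deterministically in $O(h^6\log^3\Delta+h^3\log\Delta\log U+h\log^*n)$ rounds.

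*Proof:* Candidates through different vertices of layer $0$ share no arc. The tests and amounts in Step 2 depend only on the recorded values $\lambda$ and on the arcs of 1-branches. Hence each vertex of layer $0$ can independently perform Step 2 for the pairs whose candidate with bit $k$ equal to 1 passes through it, and then report the changes. Step 4 is performed in the same way using the candidates with bit $k$ equal to 0.

A contest thus takes $O(h)$ rounds. So do the final augmentations, which each vertex of layer $0$ performs in its own subtree. The contests take $O(h^2\log P)$ rounds in all. The bound follows from Lemma 5.1 and the cost of coloring, since $\log(1/\epsilon)=O(h\log^2P)$ and $\log P=h\log\Delta$. ∎

## 6 Concluding Remarks

The separation between integral and real-valued flows already occurs with in-degree and out-degree two and zero-one capacities. On the graph $G_{D-2}$, a deterministic algorithm needs $2^{\lceil h/2\rceil}-1$ rounds to find an integral blocking flow, whereas $O(h^6)$ rounds suffice for a real-valued one. Since a real-valued blocking flow is this cheap to compute, even converting one into an integral blocking flow takes a number of rounds exponential in $h$.

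Several questions remain. When $\alpha=\beta$, our bounds for integral flows differ by a factor of $O(h\log D)$, apart from the $\log^*n$ term. The first open case is $h=2$, where the dependence on the degree lies between $\Delta$ and $\Delta\log\Delta$. We also do not know whether the dependence on $U$ can be removed from Theorem 5.4.

The atomic method needs no identifiers, and its running time has no $\log^*n$ term. Our algorithms use identifiers and long messages. It would be interesting to know whether about $D$ rounds suffice without them.
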